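\documentclass{article}
\usepackage{hyperref}
\usepackage{amsmath, amsthm, amssymb}

\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\sumtwo}{\mathrm{Sum}_2}
\newcommand{\relu}{\mathrm{ReLU}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{An elementary proof of the lower bounds on transformers with infinite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozachinskiy proved that small one-layer softmax transformers can solve neither function composition nor the SUM$_2$ task, even with infinite precision. His proof relies on a VC dimension bound that comes from real algebraic geometry. We give a self-contained one-page proof of both results, whose only tool is a count of the pieces into which hyperplanes cut space. For function composition, it determines the required number of ReLU neurons up to a constant factor.
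\end{abstract}

\section{Introduction}

Lower bounds for transformers go back to the work of Hahn~\cite{hahn}. For one layer of softmax attention, their usual source is \emph{communication complexity}~\cite{sht,peng,bhatt}: two players who divide the tokens between them can evaluate the layer by exchanging partial sums. This gives no bound when a partial sum may be an arbitrary real number.

Kozachinskiy~\cite{koz} found an argument that works with \emph{infinite precision}. He showed that a 1-layer transformer with embedding dimension $n^{o(1)}$ and with $n^{o(1)}$ ReLU neurons in its output MLP can compute neither \emph{function composition}~\cite{peng} nor SUM$_2$~\cite{sht}. He turns the transformer into a hypothesis class and estimates its VC dimension from both sides.

The difficult side is the upper bound. It is quoted from Goldberg and Jerrum~\cite{gj}, who derive it from Warren's theorem on the sign patterns of real polynomials~\cite{warren}. The later proofs known to us cover more architectures, but use the same or heavier tools. The one in~\cite{strassen} again invokes Goldberg and Jerrum, and the one in~\cite{indexing} invokes a VC dimension bound for programs with exponentials. Dooley et al.~\cite{dooley} trace these dependencies.

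\medskip

Here we prove both lower bounds of~\cite{koz}, in the same model, without appealing to any outside result. The point is that the problem is \emph{linear}. The weights of the MLP are fixed, so its answer is decided by a fixed list of linear inequalities in the softmax average. The denominator of this average is positive, so the inequalities remain linear, now in the partial sums, once we multiply it out. A short induction then counts their possible outcomes. This induction replaces the hypothesis class, the count of arithmetic operations, and the theorems of Goldberg--Jerrum and Warren. The result, for dimension $d$ and $m$ neurons, is
\[(d+1)(m+1+\log_2 n)\ge n-1.\]
The SUM$_2$ task needs no separate analysis, only a different choice of input symbols.

The ingredients are known, and our contribution is to observe that they suffice. The hard inputs for composition and the splitting of the softmax sums are from~\cite{koz}. Listing all tests that a computation might make, and then counting their sign patterns, is the strategy of~\cite{gj}. The count for hyperplanes is classical~\cite{schlafli,cover}; it was recently applied to the capacity of linear attention in~\cite{guo}. Softmax denominators are also multiplied out in lower bounds for parity~\cite{ksw} (see also~\cite{hsu}).

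We finish with a supplement, on which the two lower bounds do not depend. It shows that the optimal number of neurons for composition is $\Theta(\sqrt n+n/d)$. The matching construction uses the bit extraction technique of~\cite{bmm,bhlm}.

\section{The model}

The tasks and the model are those of~\cite{koz}. Throughout, $n\ge2$. Each task is a function $\Sigma^n\to\{0,1\}$.
\begin{itemize}
\item For $\Sigma=\{1,\ldots,n\}$, read an input as the table $(\phi(1),\ldots,\phi(n))$ of a map $\phi\colon\Sigma\to\Sigma$. The function $\comp_n$ equals $1$ exactly when $\phi(\phi(1))=1$.
\item For $\Sigma=\{-n,\ldots,n\}$, the function $\sumtwo^{n,n}$ equals $1$ on $(a_1,\ldots,a_n)$ exactly when $a_i+a_j=0$ for some $i,j$.
\end{itemize}

A \emph{ReLU network with $m$ neurons} computes a function $\mathbb{R}^d\to\mathbb{R}$ as follows. For $t=1,\ldots,m$, neuron $t$ applies $\relu(x)=\max\{0,x\}$ to its \emph{argument}, which is an affine function of the input and of the values of the earlier neurons. The output is an affine function of the input and of the values of all neurons. Any depth and any real weights are allowed.

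\begin{definition}
A 1-layer single-token output transformer $T$ of embedding dimension $d$ consists of an encoding $p\colon\{1,\ldots,n\}\times\Sigma\to\mathbb{R}^d$, a vector $h\in\mathbb{R}^d$, matrices $K,Q\in\mathbb{R}^{d\times d}$, and a ReLU network $\mathcal{N}\colon\mathbb{R}^d\to\mathbb{R}$, called the output MLP. Given $(a_1,\ldots,a_n)\in\Sigma^n$, it computes
\[f_j=p(j,a_j),\qquad e_j=\exp\langle Kf_j,Qh\rangle,\qquad
\widehat h=\frac{e_1f_1+\ldots+e_nf_n}{e_1+\ldots+e_n}.\]
It outputs $1$ if $\mathcal{N}(h+\widehat h)>0$, and $0$ otherwise.
\end{definition}

Below, ``transformer'' always refers to this model, and its neurons are those of $\mathcal{N}$.

\section{Proofs}

Given a list of real-valued functions, the \emph{pattern} of a point records which of them are positive at that point. We use a weak form of the classical bound for hyperplanes~\cite{schlafli,cover}, with its usual proof.

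\begin{lemma}\label{lem}
A list of $M$ affine functions on $\mathbb{R}^D$ has at most $(M+1)^D$ patterns.
\end{lemma}
\begin{proof}
We use induction on $M$. If $M=0$ or $D=0$, there is one pattern. Otherwise, the first $M-1$ functions have at most $M^D$ patterns, and the points with a given pattern form a convex set. Suppose that the last function $\ell$ splits such a pattern in two. Then $\ell$ takes a positive and a non-positive value on that convex set, so it is non-constant and vanishes somewhere in the set. Hence the pattern occurs on the hyperplane $\ell=0$, a copy of $\mathbb{R}^{D-1}$. By induction, at most $M^{D-1}$ patterns occur there. The total is at most $M^D+M^{D-1}\le(M+1)^D$.
\end{proof}

\begin{theorem}\label{thm_comp}
If a transformer with embedding dimension $d$ and $m$ neurons computes $\comp_n$, then
\begin{equation}\label{eq_main}
(d+1)(m+1+\log_2 n)\ge n-1.
\end{equation}
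In particular, $d$ and $m$ cannot both be $n^{o(1)}$.
\end{theorem}
\begin{proof}
Call the transformer $T$. For $i\in\{2,\ldots,n\}$ and $S\subseteq\{2,\ldots,n\}$, let $w(i,S)=(i,b_2,\ldots,b_n)$, where $b_j=1$ if $j\in S$ and $b_j=2$ otherwise. On this input $\phi(\phi(1))=b_i$, so
\begin{equation}\label{eq_index}
T(w(i,S))=1\iff i\in S.
\end{equation}

We first replace the MLP by a list of affine functions. Regard its output as the argument of an extra neuron, numbered $m+1$. Take a binary word $\sigma$ of length $t$, where $0\le t\le m$, and in each neuron $s\le t$ replace the ReLU by multiplication by $\sigma_s$. On input $h+z$, the argument of neuron $t+1$ becomes an affine function
\[\ell_\sigma(z)=\langle g_\sigma,z\rangle+c_\sigma.\]
If $\sigma$ correctly records which of the first $t$ neurons have a positive argument, then the replacement changes nothing, and $\ell_\sigma(z)$ is the true argument of neuron $t+1$. So, knowing which of the numbers $\ell_\sigma(z)$ are positive, we can find the correct word bit by bit, and in the end learn whether $\mathcal{N}(h+z)>0$.

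Next we remove the division. On input $w(i,S)$, the terms $u_i=e_1f_1$ and $\lambda_i=e_1$ depend only on $i$, while the sums $v_S=\sum_{j\ge2}e_jf_j$ and $\mu_S=\sum_{j\ge2}e_j$ depend only on $S$. We have $\widehat h=(u_i+v_S)/(\lambda_i+\mu_S)$, and the denominator is positive. Therefore
\begin{equation}\label{eq_linear}
\ell_\sigma(\widehat h)>0\iff
\langle g_\sigma,u_i+v_S\rangle+c_\sigma(\lambda_i+\mu_S)>0.
\end{equation}

For each pair $(i,\sigma)$, the expression on the right is a fixed affine function of the point $(v_S,\mu_S)\in\mathbb{R}^{d+1}$. There are fewer than $n2^{m+1}$ such pairs. The pattern of $(v_S,\mu_S)$ with respect to these functions determines $T(w(i,S))$ for every $i$, and so, by \eqref{eq_index}, it determines $S$. Thus the $2^{n-1}$ sets $S$ give distinct patterns, and Lemma~\ref{lem} yields
\[2^{n-1}\le\left(n2^{m+1}\right)^{d+1}.\]
Taking logarithms gives \eqref{eq_main}.
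\end{proof}

\begin{theorem}\label{thm_sum}
Inequality \eqref{eq_main} also holds for every transformer that computes $\sumtwo^{n,n}$. In particular, $d$ and $m$ cannot both be $n^{o(1)}$.
\end{theorem}
\begin{proof}
In the definition of $w(i,S)$, take instead $b_j=-j$ if $j\in S$ and $b_j=1$ otherwise. Neither $0$ nor $-1$ occurs in this input, so a zero sum can only be formed by $i$ and $-i$. Hence \eqref{eq_index} holds, and the rest of the previous proof applies unchanged.
\end{proof}

This completes the proof of both lower bounds of~\cite{koz}. The same count also gives a bound that does not involve $d$, and for composition the two bounds together are sharp.

\begin{theorem}\label{thm_tight}
For all sufficiently large $n$ and all $d\ge2$, the least number of neurons in a transformer of embedding dimension $d$ that computes $\comp_n$ is $\Theta(\sqrt n+n/d)$, with absolute constants. The lower bound holds for $\sumtwo^{n,n}$ as well.
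\end{theorem}
\begin{proof}
\emph{Lower bound.} The neurons and the output of $\mathcal{N}$ read its input through $m+1$ weight vectors. Every $g_\sigma$ lies in their span $V$, by induction on the length of $\sigma$. So the right-hand side of \eqref{eq_linear} does not change if $v_S$ is replaced by its orthogonal projection onto $V$. Applying Lemma~\ref{lem} in $V\times\mathbb{R}$, we obtain
\[(m+2)(m+1+\log_2n)\ge n-1.\]
Hence $m=\Omega(\sqrt n)$. For large $n$ this gives $m\ge1+\log_2n$, and then \eqref{eq_main} gives $m=\Omega(n/d)$.

\emph{Upper bound.} Put $k=\min\{d-1,\lceil\sqrt n\rceil\}$ and $t=\lceil n/k\rceil$. Give each position $j$ its own cell in a $k\times t$ table. On input $(a_1,\ldots,a_n)$, write $1$ in the cells of the positions $j$ with $a_j=1$, and $0$ in all other cells. We have to output the bit in the cell of position $a_1$. Let $r^*$ and $s^*$ be the row and the column of that cell.

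Read row $r$ as an integer $Y_r\in[0,2^t)$, in which column $s$ has weight $2^{s-1}$. Set $U_r=Y_r$ for $r=r^*$, and $U_r=Y_r-2^t$ for $r\ne r^*$. Each of the $k+1\le d$ numbers $U_1,\ldots,U_k,s^*$ is a sum of $n$ terms, the $j$-th of which depends only on $j$ and $a_j$. Let $p(j,a_j)$ list these $j$-th terms, multiplied by $n$ and padded with zeros. With $K=Q=0$ and $h=0$, the MLP receives $U_1,\ldots,U_k,s^*$.

It first computes $R_t=\sum_r\relu(U_r)=Y_{r^*}$. Then, for $s=t,\ldots,1$, it computes
\begin{align*}
\beta_s&=\relu(R_s-2^{s-1}+1)-\relu(R_s-2^{s-1}),\\
R_{s-1}&=R_s-2^{s-1}\beta_s.
\end{align*}
For an integer $R_s$, the number $\beta_s$ is $1$ if $R_s\ge2^{s-1}$ and $0$ otherwise. By induction, $R_s=Y_{r^*}\bmod 2^s$, and $\beta_s$ is the bit in row $r^*$ and column $s$. The output is
\[\sum_{s=1}^t\relu\bigl(\beta_s-\relu(s-s^*)-\relu(s^*-s)\bigr)=\beta_{s^*}.\]
This uses $k+5t=O(\sqrt n+n/d)$ neurons.
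\end{proof}

The lower bounds use only two properties of softmax: each weight $e_j$ is positive, and it depends only on $j$ and $a_j$. They do use the fact that the model of~\cite{koz} has a single attention head. With several heads there are several denominators, and multiplying them out produces polynomials of higher degree. We therefore make no claim to simplify the multi-head extension in~\cite{strassen}.

\end{document}
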